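# The Limits of Trend Extrapolation for Learning Drifting Discrete Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a regular drift helps when a discrete distribution changes over time and one sample is observed per step. The error bound of Mazzetto (2024) is the sum of a drift term and a statistical term that depends only on the complexity of the current distribution. On a fixed alphabet, extrapolation removes the drift term when the drift is linear. We show that this fails for distribution-dependent bounds. For heavy-tailed power laws, that bound is optimal up to a factor $(\log T)^{1/3}$, where $T$ is the number of samples, even if the drift is exactly linear and the learner is told its slope. We also determine the possible improvement, up to constants, for every distribution with no atom heavier than $1/2$. The local minimax error under a polynomial trend is a maximum over a Kullback–Leibler ball whose radius is the total drift. If the trend has degree at least two and can be continued into the future, the ball becomes a $\chi^2$ ball. A single algorithm attains both rates without knowing the distribution, its support, or the size of the drift.

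## 1 INTRODUCTION

The cost of learning a discrete distribution from i.i.d. samples is well understood. With $r$ samples and support size $k$, the worst-case error in total variation has order $\sqrt{k/r}$. For an individual distribution $\mu$ over $\mathbb N=\{1,2,\dots\}$, the error of the empirical distribution is governed by
$$
\Lambda_r(\mu)=\sum_i\min\Big\{\mu(i),\sqrt{\mu(i)/r}\Big\}
$$
(Berend and Kontorovich, 2013; Cohen et al., 2020). In particular, the support size can be replaced by the half-norm $\|\mu\|_{1/2}=(\sum_i\sqrt{\mu(i)})^2$, which can be finite even when the support is infinite.

Under distribution drift, we observe independent samples $X_t\sim\mu_t$ for $t=1,\dots,T$, and we estimate $\mu_T$. Write $\|v\|_{\rm TV}=\frac12\sum_i|v(i)|$ and
$$
\Delta_r=\max_{0\le s<r}\|\mu_T-\mu_{T-s}\|_{\rm TV}.
$$
With $k$ symbols, a drift of at most $\Delta$ per step and a long enough history, the minimax error has order $(k\Delta)^{1/3}$ (Mazzetto and Upfal, 2023a). Mazzetto (2024, Theorem 2.1) obtained a distribution-dependent upper bound. Without prior knowledge of the drift or of the supports, that algorithm achieves, with probability at least $0.99$,
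$$
\|\mu_T-\hat\mu\|_{\rm TV}=O\Big(\min_{1\le r\le T}\Big[\Lambda_r(\mu_T)+\Delta_r+\sqrt{\tfrac{\log\log(4r)}{r}}\Big]\Big).\tag{1}
$$
Only the complexity of the *current* distribution appears in (1).

### 1.1 Limitations of Existing Work

The term $\Delta_r$ measures the size of the drift and ignores its shape. The lower bound of Mazzetto and Upfal (2023a) uses sequences that stay constant and then start to move in an unknown direction, so it does not apply to a steady trend. Indeed, if $\mu_t$ moves linearly on $k$ symbols, fitting a line to each symbol gives error $O(\sqrt{k/T})$. One may therefore hope to replace $\Delta_r$ in (1) by the distance from a linear trend. This would give error about $\Lambda_T(\mu_T)$ under linear drift.

However, the drift enters the proof of (1) twice. It bounds the bias of a window. It also bounds the difference between the complexity of the past distributions and that of the current one (Mazzetto, 2024, Proposition 3.6). Extrapolation addresses only the bias.

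The following informal example shows why the second effect matters. Each of $m$ symbols declines linearly from probability about $1/m$ to probability about $1/m^2$, and two other symbols hold the remaining mass. Then $\Lambda_T(\mu_T)=O(T^{-1/2})$. Even if the slopes are known, the Fisher information about the final probability of a declining symbol is only about
$$
\sum_{s<T}\Big(\frac1{m^2}+\frac{s}{mT}\Big)^{-1}\approx mT\log m .
$$
For $m\approx(T\log T)^{1/3}$, the standard error is as large as the probability itself. The total error is then about $(T\log T)^{-1/3}$, while a sliding window already achieves $T^{-1/3}$.

## 2 MAIN RESULT

A sequence $\mu_1,\dots,\mu_T$ is a *trend of degree $d$* if there are polynomials $P_i$ of degree at most $d$ with $\mu_{T-s}(i)=P_i(s)$ for all integers $0\le s<T$. The trend is *persistent* if also $P_i(-s)\ge0$ for these $s$. Thus a persistent trend can continue for $T-1$ more steps without producing negative probabilities.

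Let $\mathrm{div}_1$ be the Kullback–Leibler divergence and $\mathrm{div}_2$ the $\chi^2$ divergence. For $a\in\{1,2\}$ and $D\in[0,1]$, define
$$
\Psi^{(a)}_r(\mu,D)=\sup_{\eta:\ \mathrm{div}_a(\eta\|\mu)\le D}\ \sum_i\min\Big\{\mu(i),\sqrt{\eta(i)/r}\Big\},
$$
where $\eta$ ranges over distributions. At $D=0$ this equals $\Lambda_r(\mu)$. In general, $r^{-1/2}\le\Lambda_r(\mu)\le\Psi^{(a)}_r(\mu,D)\le1$.

**Theorem 2.1 (lower bound).** *Let $a\in\{1,2\}$, $T\ge1$ and $D\in[0,1]$, and let $\mu$ satisfy $\max_i\mu(i)\le1/2$. There is a vector $v$ with $\|v\|_{\rm TV}\le D$ for which the following holds. For every algorithm, which may be randomized and may know $\mu$ and $v$, there is a sequence of distributions*
$$
\mu_{T-s}=\mu_T+(s/T)^a\,v,\qquad \mu/2\le\mu_T\le2\mu,
$$
*on which, with probability at least $1/3$,*
$$
\|\mu_T-\hat\mu\|_{\rm TV}\ge10^{-4}\,\Psi_T^{(a)}(\mu,D).
$$

For $a=1$ this sequence is a linear trend, and for $a=2$ it is a persistent quadratic trend. In both cases the learner knows every difference $\mu_t-\mu_T$ exactly.

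The matching upper bound applies to arbitrary sequences. Fix $d\ge1$, and measure the distance from a trend by
$$
R^{(a)}_r=\sum_i\ \inf_P\ \max_{0\le s<r}|\mu_{T-s}(i)-P(s)|.
$$
The infimum is over polynomials of degree at most $d$. For $a=2$ we also require $P(-s)\ge0$ for the integers $0\le s<r$.

**Theorem 2.2 (upper bound).** *Let $E_r=\min_{a\in\{1,2\}}[\Psi^{(a)}_r(\mu_T,\Delta_r)+R^{(a)}_r]$. There is a constant $C_d$ for which the following holds.*

*(a) For each $r\le T$, there is an algorithm that depends only on $r$ and $d$ and satisfies $\mathbb E\|\mu_T-\hat\mu\|_{\rm TV}\le C_dE_r$ on every sequence.*

*(b) There is an algorithm that depends only on $d$ and, on every sequence, satisfies with probability at least $0.9$*
$$
\|\mu_T-\hat\mu\|_{\rm TV}\le C_d\min_{1\le r\le T}\Big[\min\{E_r,\ \Lambda_r(\mu_T)+\Delta_r\}+\sqrt{\tfrac{\log\log(4T)}{r}}\Big].
$$

Together, the theorems give the minimax expected error.

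**Corollary 2.3.** *Let $\max_i\mu(i)\le1/2$. Over trends of degree $d\ge1$ with $\Delta_T\le D$ and $\mu/2\le\mu_T\le2\mu$, the minimax error is $\Theta_d(\Psi^{(1)}_T(\mu,D))$. Over the persistent ones, for $d\ge2$, it is $\Theta_d(\Psi^{(2)}_T(\mu,D))$.*

**Corollary 2.4.** *Let $16\le k\le T$ and $\sqrt{k/T}\le D\le1$. Over trends of degree $d\ge1$ with $\Delta_T\le D$ and $\|\mu_T\|_{1/2}\le k$, the minimax error is*
$$
\Theta_d\bigg(\Big(\frac{kD}{T\log(eD^2T/k)}\Big)^{1/3}\bigg).
$$
*Over the persistent ones, for $d\ge2$, it is $\Theta_d\big((k/T)^{2/5}D^{1/5}\big)$.*

With $\Delta=D/T$, the first rate is $(k\Delta)^{1/3}$ up to the cube root of a logarithm. Hence, when $k$ is the half-norm, a known linear drift is almost as hard as an arbitrary drift of the same speed.

The next table lists the rates for $D=1$. Its first three rate columns are minimax errors. The last column is the worst-case order of $\min_r[\Lambda_r(\mu_T)+r/T]$, the bound for a window under an arbitrary drift of $1/T$ per step. In the last row, $\mu_T$ is within a factor $2$ of $\mu(i)\propto(i+1)^{-\alpha}$, with $1<\alpha<2$ fixed.

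| Current distribution | No drift | Persistent trend | Trend | Window bound |
|---|---|---|---|---|
| Support size $\le k$ | $(k/T)^{1/2}$ | $(k/T)^{1/2}$ | $(k/T)^{1/2}$ | $(k/T)^{1/3}$ |
| Half-norm $\le k$ | $(k/T)^{1/2}$ | $(k/T)^{2/5}$ | $\big(\frac{k}{T\log(eT/k)}\big)^{1/3}$ | $(k/T)^{1/3}$ |
| Power law | $T^{-\frac{\alpha-1}{\alpha}}$ | $T^{-\frac{2\alpha-2}{3\alpha-1}}$ | $(T\log T)^{-\frac{\alpha-1}{2\alpha-1}}$ | $T^{-\frac{\alpha-1}{2\alpha-1}}$ |

Support size and half-norm give the same rates in the outer columns, but a trend separates them polynomially. For these power laws, the iterated logarithm in (1) is negligible. So on the linear instances of Theorem 2.1, no algorithm improves on (1) by more than a factor $O((\log T)^{1/3})$. On the quadratic instances we have $\Delta_r\le(r/T)^2$, and (1) is optimal up to a constant.

**Technical contribution.** Our lower bound uses the drift only to create variance. All hypotheses share the same drift and differ by a perturbation that is constant in time. The two divergences express how much drift is needed to reduce the information about each symbol by a prescribed factor. The upper bound must match this for infinitely many symbols, including those that were frequent and have since disappeared. A union bound over symbols would lose logarithmic factors. We instead give each symbol its own data-dependent weights over time scales, and we let the constraint of total mass one choose a common threshold.

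## 3 LOWER BOUND

Fix $a\in\{1,2\}$. For $u\ge1$, let
$$
F(u)=u\log(eu)\ \ \text{if }a=1,\qquad F(u)=u^2\ \ \text{if }a=2 .
$$
In both cases $F(1)=1$, the ratio $F(u)/u$ is non-decreasing, and $F(u)/u^2$ is non-increasing.

We first describe $\Psi=\Psi_r^{(a)}(\mu,D)$ as an allocation problem. For a sequence $u=(u_i)$ with all $u_i\ge1$, define
$$
\mathrm{val}(u)=\sum_i\min\Big\{\mu(i),\sqrt{\mu(i)u_i/r}\Big\},\qquad
\mathrm{cost}(u)=\sum_{i:\,u_i>1}\mu(i)F(u_i).
$$

**Proposition 3.1.** *(i) If $\mathrm{cost}(u)\le bD$ with $b\ge1$, then $\mathrm{val}(u)\le\sqrt{2b}\,\Psi$. (ii) There is $u$ with $\mathrm{cost}(u)\le D/8$ and $\mathrm{val}(u)\ge\Psi/6$.*

*Proof.* (i) Let $z_i=\max\{1,u_i/b\}$. Since $F(u)/u$ is non-decreasing, $\mathrm{cost}(z)\le D$. Hence $Z=\sum_i\mu(i)z_i\in[1,2]$. The distribution $\eta(i)=\mu(i)z_i/Z$ satisfies
$$
\mathrm{div}_1(\eta\|\mu)\le\sum_{z_i>1}\mu(i)z_i\log z_i,\qquad
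\mathrm{div}_2(\eta\|\mu)\le\sum_i\mu(i)z_i^2-1\le\sum_{z_i>1}\mu(i)z_i^2 .
$$
So $\mathrm{div}_a(\eta\|\mu)\le D$, and the claim follows from $\mu(i)u_i\le2b\,\eta(i)$.

(ii) Take a feasible $\eta$ that attains at least half of the supremum defining $\Psi$. Put $z_i=\eta(i)/\mu(i)$, with $z_i=1$ outside the support of $\mu$, and let $u_i=\max\{1,z_i/8\}$. We have $\mathrm{div}_a(\eta\|\mu)=\sum_i\mu(i)\phi_a(z_i)$ for the non-negative functions $\phi_1(z)=z\log z-z+1$ and $\phi_2(z)=(z-1)^2$. Since $8>e^2$, both satisfy $\phi_a(8u)\ge8F(u)$ for $u\ge1$. Thus $\mathrm{cost}(u)\le D/8$. Finally, $\eta(i)\le8\mu(i)u_i$ gives $\mathrm{val}(u)\ge\Psi/(2\sqrt8)$. ∎

The next proposition relates $\Psi$ to the trade-off in (1). For real $h\ge1$, let $M_h(\mu)=\sum_i\min\{\mu(i),1/h\}$.

**Proposition 3.2.**

*(i) Define $U\ge1$ by $F(U)=\max\{1,D/\Psi\}$. Then $U\le r$ and $M_{r/U}(\mu)\le2\Psi$.*

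*(ii) With $h$ ranging over the real interval $[1,r]$,*
$$
\frac13\min_h\Big[M_h(\mu)+\frac{D}{F(r/h)}\Big]\le\Psi\le6\min_h\Big[\Lambda_h(\mu)+\frac D{F(r/h)}\Big].
$$

*(iii) If $\mu'$ is a distribution with $\mu/2\le\mu'\le2\mu$, then $\Psi_r^{(a)}(\mu',D)\le17\Psi$.*

*Proof.* See Appendix A. ∎

For the power laws of Section 2, $M_h$ and $\Lambda_h$ have the same order. Part (ii) then says that a linear trend only divides the drift error of a window of size $h$ by $\log(eT/h)$.

*Proof of Theorem 2.1.* **Construction.** Take $u$ from Proposition 3.1(ii) with $r=T$, and set
$$
x_i=\min\Big\{\mu(i),\sqrt{\mu(i)u_i/T}\Big\},\qquad g(i)=\mu(i)F(u_i)\mathbf 1_{\{u_i>1\}}.
$$
Let $G=\sum_ig(i)\le D/8$ and $v=g-G\mu$. The entries of $v$ sum to zero, and $\|v\|_{\rm TV}\le G\le D$.

Since no atom exceeds $1/2$, we can split $\mathbb N$ into two parts of $\mu$-mass at least $1/4$ each. One part carries at least half of $\sum_ix_i$. Choose a finite subset $A$ of this part, contained in the support of $\mu$, with
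$$
S:=\sum_{i\in A}x_i\ge\tfrac13\sum_ix_i\ge\Psi/18 .
$$
Let $\nu$ be $\mu$ conditioned on $\mathbb N\setminus A$, so that $\nu\le4\mu$. Let $e_i$ be the point mass at $i$, and let $\gamma=1/32$. For $\omega\in\{-1,1\}^A$, define
$$
\mu^\omega_{T-s}=\mu+\gamma\sum_{i\in A}\omega_ix_i(e_i-\nu)+(s/T)^av .
$$
Entrywise, $|\mu^\omega_T-\mu|\le\mu/8$. Since $G\le1/8$, it follows that
$$
\mu^\omega_{T-s}\ge\tfrac34\big(\mu+(s/T)^ag\big).\tag{2}
$$
So these vectors are distributions of the required form.

**Information.** For $i\in A$, let $I_i=\sum_{s=0}^{T-1}(\mu(i)+(s/T)^ag(i))^{-1}$. We claim that $x_i^2I_i\le3$. If $u_i=1$, then $I_i=T/\mu(i)$ and the claim is immediate. Otherwise,
$$
I_i\le\frac1{\mu(i)}\Big(1+T\int_0^1\frac{dz}{1+z^aF(u_i)}\Big)\le\frac1{\mu(i)}+\frac{2T}{\mu(i)u_i}.
$$
Indeed, for $a=1$ the integral is $\log(1+F(u_i))/F(u_i)$, and $1+F(u_i)\le(eu_i)^2$. For $a=2$ it is $\arctan(u_i)/u_i$. The claim now follows from the definition of $x_i$. We also have $Tx_i^2\le\mu(i)u_i\le\max\{\mu(i),g(i)\}\le1/2$.

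Suppose that $\omega$ and $\omega'$ differ only at $i$. At every time, the two distributions differ by $\pm2\gamma x_i(e_i-\nu)$. We bound the Kullback–Leibler divergence at each time by the $\chi^2$ divergence, and we use (2) and $\nu\le4\mu$. The divergence between the two laws of $(X_1,\dots,X_T)$ is then at most
$$
\tfrac{16}3\gamma^2x_i^2(I_i+4T)\le\tfrac{80}3\gamma^2<\tfrac1{32}.
$$
By Pinsker's inequality, their total variation distance is at most $1/8$.

**Testing.** We finish with Assouad's argument (see Yu, 1997). Draw $\omega$ uniformly, and let $\hat\omega_i$ be the sign of $\hat\mu(i)-\mu(i)$, with ties broken arbitrarily. Each $\hat\omega_i$ is wrong with probability at least $7/16$. The variable $H=\sum_{i\in A}x_i\mathbf 1_{\{\hat\omega_i\ne\omega_i\}}$ therefore lies in $[0,S]$ and has mean at least $7S/16$. This gives $\Pr(H\ge S/8)\ge5/14$, and the same bound holds for some fixed $\omega$. On this event,
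$$
\|\mu_T^\omega-\hat\mu\|_{\rm TV}\ge\gamma H/2\ge\Psi/9216 . \qquad ∎
$$

## 4 ALGORITHM

In this section, $\lesssim$ hides factors that depend only on $d$. Let $\kappa=6(d+1)$. If $r<\kappa$, then $E_r\ge\kappa^{-1/2}$ and any output satisfies Theorem 2.2(a). So assume $r\ge\kappa$, and set
$$
J=\lfloor\log_2(r/\kappa)\rfloor,\qquad n=2^J .
$$

We call $s$ the *lag* of $X_{T-s}$, and we group the lags into triples $\{3t,3t+1,3t+2\}$. Independently in each triple, a uniformly random permutation assigns the roles *pilot*, *main* and *validation*. Given this split, the three subsamples are independent. *Block $j$* consists of the triples with $(d+1)2^j\le t<(d+1)2^{j+1}$. Its lags are less than $\kappa2^j$, so blocks $0,\dots,J$ use only the last $r$ samples.

There are weights $K(s)$, determined by the split, such that every polynomial $P$ of degree at most $d$ satisfies
$$
\sum_{s\text{ main in block }j}K(s)P(s)=P(0),\qquad |K(s)|\le\kappa^d2^{-j}.\tag{3}
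$$
To obtain them, partition the triples of block $j$ according to $t\bmod2^j$. Each class contains $d+1$ main lags, at mutual distance at least $3\cdot2^j-2\ge2^j$. The Lagrange formula at these lags expresses $P(0)$ with coefficients of absolute value at most $\kappa^d$. We average this formula over the $2^j$ classes. The validation lags receive weights in the same way.

> **Algorithm 1: Extrapolation With Symbol-Dependent Weights**
>
> 1. For each symbol $i$ and each $0\le j\le J$, let $N_j(i)$ be the number of pilot samples equal to $i$ in block $j$. Set
> $$Y_j(i)=\sum_{s\text{ main in block }j}K(s)\mathbf 1_{\{X_{T-s}=i\}},\qquad W_j(i)=\frac{4^j}{1+N_j(i)} .$$
> 2. Set $\tilde\mu(i)=\sum_jW_j(i)Y_j(i)\big/\sum_jW_j(i)$.
> 3. Find the smallest $\tau\ge0$ with $\sum_i(\tilde\mu(i)-\tau)_+\le1$.
> 4. Return $\hat\mu=(\tilde\mu-\tau)_+$, with any missing mass added to symbol $1$.

Only observed symbols need to be processed, since $\tilde\mu$ vanishes on the others. Write $p_i=\mu_T(i)$. Our first proposition shows that Steps 3 and 4 compete with every threshold at once.

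**Proposition 4.1.** *For every $\lambda\ge0$,*
$$
\|\mu_T-\hat\mu\|_{\rm TV}\le\sum_i\min\{p_i,2\lambda\}+\sum_i\big(|\tilde\mu(i)-p_i|-\lambda\big)_+ .
$$

*Proof.* If $\tau>\lambda$, no mass is missing, and the distance equals $\sum_i(\hat\mu(i)-p_i)_+\le\sum_i(\tilde\mu(i)-p_i-\lambda)_+$. If $\tau\le\lambda$, write the distance as $\sum_i(p_i-\hat\mu(i))_+$. Its $i$-th term is at most
$$
\min\{p_i,|\tilde\mu(i)-p_i|+\lambda\}\le\min\{p_i,2\lambda\}+(|\tilde\mu(i)-p_i|-\lambda)_+ . \qquad ∎
$$

Next we fix a symbol $i$ and bound its noise. Let $m_j=\sum_{s\text{ in block }j}\mu_{T-s}(i)$, and define
$$
w_j=\frac{4^j}{1+m_j},\qquad S_i=\sum_{j=0}^Jw_j,\qquad\theta_i=\min\Big\{1,\max_{j\le J}m_j\Big\}.
$$
Let $\pi_j=W_j(i)/\sum_lW_l(i)$, and let $\bar Y_j(i)$ be the mean of $Y_j(i)$ given the split. The noise of symbol $i$ is $\xi_i=\sum_j\pi_j(Y_j(i)-\bar Y_j(i))$.

**Proposition 4.2.** *We have $\mathbb E\,\xi_i^4\lesssim\theta_i/S_i^2$.*

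*Proof.* Condition on the split and on the pilot samples. Then $\xi_i$ is a weighted sum of independent centered Bernoulli variables. By (3) and the inequality $m_j\le\theta_i(1+m_j)$, its conditional fourth moment is
$$
\lesssim\Big(\sum_j\pi_j^24^{-j}m_j\Big)^2+\sum_j\pi_j^416^{-j}m_j\le2\theta_i\Big(\sum_j\pi_j^2/w_j\Big)^2 .
$$
Put $Z_j=(1+m_j)/(1+N_j(i))$, and write $\langle f\rangle=\sum_jw_jf_j/S_i$. Jensen's inequality gives
$$
S_i^2\Big(\sum_j\frac{\pi_j^2}{w_j}\Big)^2=\frac{\langle Z^2\rangle^2}{\langle Z\rangle^4}\le\langle Z^4\rangle\langle Z^{-4}\rangle\le\frac{\langle Z^8\rangle+\langle Z^{-8}\rangle}2 .
$$
It remains to show that $\mathbb EZ_j^{\pm8}=O(1)$. Without conditioning, $N_j(i)$ is a sum of independent Bernoulli variables, one per triple, with mean $m_j/3$. Its factorial moment of order $l$ is at most $m_j^l$, so $\mathbb EZ_j^{-8}=O(1)$. The Chernoff bound $\Pr(N_j(i)\le m_j/6)\le e^{-m_j/24}$ gives $\mathbb EZ_j^8\le6^8+(1+m_j)^8e^{-m_j/24}=O(1)$. ∎

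We now use the proximity to a trend. Fix $a\in\{1,2\}$, and let $\rho_i\in[0,1]$ be the $i$-th term of $R_r^{(a)}$.

**Proposition 4.3.** *There are numbers $g_i\ge0$ with $\sum_ig_i\le\Delta_r$ such that, for all $i$ and $j\le J$,*
$$
|\bar Y_j(i)-p_i|\lesssim\rho_i,\qquad m_j\lesssim2^j\big[p_i+\rho_i+(2^j/n)^ag_i\big].
$$

*Proof.* Let $P$ attain $\rho_i$. Such a polynomial exists because $r>d$ and the constraints are closed. The first bound follows from (3) and $|P(0)-p_i|\le\rho_i$.

Let $\ell=\lfloor(r-1)/d\rfloor\ge r/(2d)$, and set
$$
g_i=\frac1{2d}\sum_{l=1}^d|\mu_{T-l\ell}(i)-p_i| .
$$
Then $\sum_ig_i\le\Delta_r$. Write $P(s)=P(0)+\sum_{l=1}^dc_l(s/\ell)^l$. The coefficients $c_l$ are obtained from the values $P(\ell)-P(0),\dots,P(d\ell)-P(0)$ by a linear map that depends only on $d$. Hence $\sum_l|c_l|\lesssim g_i+\rho_i$. For $0\le s<r$ and $a=1$, this gives
$$
\mu_{T-s}(i)\le P(s)+\rho_i\lesssim p_i+\rho_i+(s/r)^ag_i .
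$$
For $a=2$ the same bound holds, because $P(s)\le P(s)+P(-s)$ and the right-hand side has no linear term. Finally, block $j$ has $3(d+1)2^j$ lags, and each of them satisfies $s/r\le2^j/n$. ∎

For $y\in(0,1]$, let
$$
q_i(y)=\max\{p_i,y\},\qquad u_i(y)=ny^2/q_i(y).
$$
Both functions are continuous and non-decreasing. Let $y_i$ be the smallest $y$ such that
$$
u_i(y)\ge1\quad\text{and}\quad q_i(y)F(u_i(y))\ge g_i .\tag{4}
$$
It exists because $y=1$ satisfies (4) and $u_i(y)\to0$ as $y\to0$. By minimality, the second condition is an equality at $y_i$ whenever $u_i(y_i)>1$. The next proposition is the counterpart of the information bound in Section 3.

**Proposition 4.4.** *We have $\mathbb E\,\xi_i^4\lesssim\theta_i\max\{y_i,\rho_i\}^4$.*

*Proof.* The value $y=\max\{y_i,\rho_i\}$ satisfies (4). Write $q=q_i(y)$, $u=u_i(y)$ and $h=n/u=q/y^2\in[1,n]$. By Proposition 4.2, it suffices to show that $S_i\gtrsim y^{-2}$.

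If $h\le2^j\le n$, then $2^{-j}$, $p_i$ and $\rho_i$ are all at most $q$. Proposition 4.3 and (4) give
$$
w_j\gtrsim\frac{2^j}{q\,[1+(2^j/n)^aF(u)]} .
$$
For $a=1$, each of these weights is $\gtrsim1/(y^2\log(eu))$, and there are $1+\lfloor\log_2u\rfloor\ge\frac12\log(eu)$ of them. For $a=2$, the single index with $h\le2^j<2h$ gives $w_j\gtrsim h/q=y^{-2}$. ∎

We are ready to sum over the symbols.

*Proof of Theorem 2.2(a).* Let $D=\Delta_r$ and $\Psi=\Psi_n^{(a)}(\mu_T,D)$. Since $n\ge r/(2\kappa)$, we have $\Psi\le\sqrt{2\kappa}\,\Psi_r^{(a)}(\mu_T,D)$. Take $U$ from Proposition 3.2(i), applied with $n$ in place of $r$, and let $\lambda=U/n$. Then
$$
\sum_i\min\{p_i,\lambda\}\le2\Psi,\qquad\sum_i\frac{g_i}{F(U)}\le\Psi .\tag{5}
$$
By Propositions 4.1 and 4.3, it suffices to prove $\sum_iL_i\lesssim\Psi+R_r^{(a)}$, where
$$
L_i=\mathbb E(|\xi_i|-\lambda)_+\le\min\big\{(\mathbb E\xi_i^4)^{1/4},\ \lambda^{-3}\,\mathbb E\xi_i^4\big\}.
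$$
Write $u_i=u_i(y_i)$. We apply Proposition 4.4 in four cases.

1. **$y_i\le\rho_i$.** Then $L_i\lesssim\rho_i$.

2. **$\rho_i<y_i\le p_i$.** Then $L_i\lesssim y_i=\min\{p_i,\sqrt{p_iu_i/n}\}$, and $p_iF(u_i)=g_i$ whenever $u_i>1$. Extend these values $u_i$ by $1$ on all other symbols. The resulting sequence has cost at most $D$. By Proposition 3.1(i), this case contributes $\lesssim\Psi$ in total.

3. **$y_i>\max\{p_i,\rho_i\}$ and $u_i>1$.** Here $u_i=ny_i$ and $y_iF(u_i)=g_i$. Since $F$ is increasing and $F(u)/u^2$ is non-increasing,
$$
L_i\lesssim y_i\min\{1,(u_i/U)^3\}\le y_i\frac{F(u_i)}{F(U)}=\frac{g_i}{F(U)} .
$$

4. **$y_i>\max\{p_i,\rho_i\}$ and $u_i=1$.** Here $p_i<y_i=1/n\le\lambda$, and Proposition 4.3 gives $\theta_i\lesssim n(p_i+\rho_i+g_i)$. Therefore
$$
L_i\lesssim\frac{p_i+\rho_i+g_i}{U^3}\le\min\{p_i,\lambda\}+\rho_i+\frac{g_i}{F(U)} .
$$

We sum these bounds and use (5). The algorithm does not depend on $a$, so the result holds for both values of $a$. ∎

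To choose the window, we combine Scheffé sets (Devroye and Lugosi, 2001) with a comparison rule in the style of Goldenshluger and Lepski (2011).

*Proof of Theorem 2.2(b).* Let $r$ attain the minimum in the statement. As before, we may assume $r\ge\kappa$.

**Selection rule.** We use a single random split. For each $0\le J\le\lfloor\log_2(T/\kappa)\rfloor$, form two candidates: the output of Algorithm 1, and the empirical distribution of the main samples of block $J$. Let $\mathcal A$ be the family of sets $\{i:\eta(i)>\eta'(i)\}$ over all pairs of candidates $\eta,\eta'$. For $A\in\mathcal A$, put
$$
V_j(A)=\sum_{s\text{ validation in block }j}K(s)\mathbf 1_{\{X_{T-s}\in A\}},\qquad\epsilon_j=C\sqrt{2^{-j}\log\log(4T)} .
$$
We return the candidate $\hat\mu$ of a pair $(\hat\mu,\hat J)$ that minimizes
$$
\Gamma(\eta,J)=\epsilon_J+\max_{j\le J,\ A\in\mathcal A}\big(|\eta(A)-V_j(A)|-\epsilon_j\big)_+ .
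$$

**Analysis of the rule.** Condition on the split and on the pilot and main samples. There are $O(\log^3T)$ pairs $(j,A)$. For a suitable $C=C(d)$, Hoeffding's inequality and (3) show that, with probability at least $0.95$, every $V_j(A)$ is within $\epsilon_j$ of its mean.

Let $J=\lfloor\log_2(r/\kappa)\rfloor$. For $j\le J$, that mean is within $\beta\lesssim\min\{\Delta_r,R_r^{(1)},R_r^{(2)}\}$ of $\mu_T(A)$, by (3). So every candidate $\eta$ satisfies
$$
\Gamma(\eta,J)\le\epsilon_J+\beta+\|\eta-\mu_T\|_{\rm TV}.
$$
Let $j=\min\{J,\hat J\}$ and $A=\{i:\hat\mu(i)>\eta(i)\}$. Then $\epsilon_j=\max\{\epsilon_J,\epsilon_{\hat J}\}\le\Gamma(\eta,J)$, and
$$
\|\hat\mu-\eta\|_{\rm TV}\le|\hat\mu(A)-V_j(A)|+|\eta(A)-V_j(A)|\le\Gamma(\hat\mu,\hat J)+\Gamma(\eta,J)+\epsilon_j\le3\Gamma(\eta,J).
$$
Thus $\|\hat\mu-\mu_T\|_{\rm TV}\le4\|\eta-\mu_T\|_{\rm TV}+3\beta+3\epsilon_J$.

**A good candidate.** By part (a), the first candidate of index $J$ has expected error $\lesssim E_r$. Given the split, the second has a mean $\bar\mu$ within $\Delta_r$ of $\mu_T$. Its $i$-th entry deviates from $\bar\mu(i)$ by at most $\min\{2\bar\mu(i),\sqrt{\bar\mu(i)/2^J}\}$ in expectation. Since $z\mapsto\min\{z,\sqrt{z/2^J}\}$ is $1$-Lipschitz, its expected error is $\lesssim\Lambda_r(\mu_T)+\Delta_r$.

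Let $\eta$ be the candidate with the smaller of these two bounds. By Markov's inequality, its error is at most $20$ times that bound with probability at least $0.95$. A union bound completes the proof. ∎

## 5 RELATED WORK

The cube-root rate for bounded drift first appeared in binary classification (Barve and Long, 1996; Long, 1998). Mazzetto and Upfal (2023a) proved it for distributions on a fixed alphabet, also by Assouad's method. Adaptation to unknown drift was studied by Mazzetto and Upfal (2023b), and by Han et al. (2024) for model selection. The closest work is Mazzetto (2024). It proves (1) and compares it with the fixed-alphabet and i.i.d. lower bounds, neither of which captures the cost of a trend.

Baby and Wang (2020) and Baby et al. (2025) exploit higher-order trends in real-valued sequences. Their bounds use a common sub-Gaussian noise level. The effect we study comes from noise that depends on each symbol's past probability, and it is not visible in that model.

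A related obstruction is known for a single smooth density. Patschkowski and Rohde (2016) obtain pointwise rates that improve where the density is small, for smoothness up to two. Ray and Schmidt-Hieber (2017) study the flatness conditions that overcome the barrier at two for non-negative functions. Our use of $P(s)\le P(s)+P(-s)$ is a form of the classical observation behind that barrier (Glaeser, 1963). Our problem also requires distributing a drift budget among countably many symbols, which leads to the two divergence balls.

Polynomial extrapolation and inverse-variance weighting are standard tools. Steps 3 and 4 of Algorithm 1 are a variant of the Euclidean projection onto the simplex. Related projections were used for sparse distributions by Acharya et al. (2021). We are not aware of an earlier characterization of the distribution-dependent error under a trend.

## 6 CONCLUSION

We determined the local minimax error for learning a discrete distribution that follows a polynomial trend, up to factors that depend on the degree. A trend restores the i.i.d. rate $\sqrt{k/T}$ when the current support has size $k$. For heavy-tailed power laws, or when only the half-norm is bounded, even a known linear trend improves on a sliding window by at most a factor $O((\log T)^{1/3})$. Our lower bound concerns one prescribed time, and it does not settle the error averaged over time. We also do not claim that the residual term or the iterated logarithm in Theorem 2.2 is optimal.

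## A DEFERRED PROOFS

*Proof of Proposition 3.2.* (i) Since $\Psi\ge r^{-1/2}$, we have $U\le F(U)\le\sqrt r$. Let $x_i=\min\{\mu(i),U/r\}$ and $M=\sum_ix_i$. Set $u_i=\max\{1,rx_i^2/\mu(i)\}$, with $u_i=1$ if $\mu(i)=0$. Then $M\le\mathrm{val}(u)$.

If $u_i>1$, then $u_i\le rx_i\le U$. In particular $F(U)=D/\Psi$, and
$$
\mu(i)F(u_i)\le\mu(i)u_i\frac{F(U)}U=\frac{rx_i^2}{U}F(U)\le x_i\frac D\Psi .
$$
So $\mathrm{cost}(u)\le(M/\Psi)D$. If $M\ge\Psi$, Proposition 3.1(i) gives $M\le\sqrt{2M\Psi}$. In either case, $M\le2\Psi$.

(ii) The first inequality follows from (i) with $h=r/U$. For the second, take $u$ from Proposition 3.1(ii). The symbols with $u_i\le r/h$ contribute at most $\Lambda_h(\mu)$ to $\mathrm{val}(u)$. The other symbols have total mass at most $D/F(r/h)$.

(iii) Take $u$ from Proposition 3.1(ii) for $\mu'$. With respect to $\mu$, its cost is at most $D/4$ and its value is at least $\Psi_r^{(a)}(\mu',D)/12$. Apply Proposition 3.1(i) with $b=1$. ∎

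*Proof of Corollary 2.3.* The sequences of Theorem 2.1 belong to the respective classes, which gives the lower bounds. On these classes $R_T^{(a)}=0$. The upper bounds follow from Theorem 2.2(a) with $r=T$, the monotonicity of $\Psi$ in $D$, and Proposition 3.2(iii). ∎

*Proof of Corollary 2.4.* Let $U\ge1$ solve $\sqrt{kU/T}\,F(U)=D$. Put $h=T/U$ and $\varepsilon=\sqrt{k/h}=D/F(U)$. Since $\varepsilon\le1$, we have $h\ge k$. Theorem 2.2(a), Proposition 3.2(ii) and the bound $\Lambda_h(\mu_T)\le\sqrt{k/h}$ give error $O_d(\varepsilon)$.

For the lower bound, let $\mu$ have $m=\lfloor\sqrt{kh}/4\rfloor$ symbols of mass $1/h$, and two more symbols that share the remaining mass equally. Then $\varepsilon/8\le m/h\le\varepsilon/4$, and no atom exceeds $1/2$. Since $k\ge16$, every $\mu_T\le2\mu$ satisfies
$$
\sum_i\sqrt{\mu_T(i)}\le\sqrt2\big(\sqrt k/4+\sqrt2\big)\le\sqrt k .
$$
Set $u_i=U$ on the $m$ light symbols and $u_i=1$ elsewhere. With $r=T$, this sequence has cost at most $D$ and value at least $m/h$. Proposition 3.1(i) and Theorem 2.1 give error $\Omega(\varepsilon)$.

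It remains to compute $\varepsilon$. Let $z=D\sqrt{T/k}\ge1$. For $a=1$ we have $U^{3/2}\log(eU)=z$, so $\log(eU)=\Theta(\log(ez^2))$ and $\varepsilon^3=kD/(T\log(eU))$. For $a=2$ we have $U^{5/2}=z$, so $\varepsilon^5=D(k/T)^2$. ∎

*The table in Section 2.* The first rate column is the case $D=0$ of Theorems 2.1 and 2.2(a), using the uniform distribution on $k$ symbols for the lower bound in the first two rows. The last column is a direct minimization. We verify the two middle columns.

If $\mu_T$ has support size at most $k$, the Cauchy–Schwarz inequality gives $\Psi^{(a)}_T(\mu_T,D)\le\sqrt{k/T}$. This matches the lower bound without drift. The half-norm row is Corollary 2.4.

For the power law, let $\zeta=1-1/\alpha\in(0,1/2)$. Splitting the sums at $i\approx h^{1/\alpha}$ shows that $M_h(\mu)$ and $\Lambda_h(\mu)$ are both $\Theta_\alpha(h^{-\zeta})$. By Proposition 3.2(ii),
$$
\Psi_T^{(a)}(\mu,1)=\Theta_\alpha\Big(\min_{1\le h\le T}\Big[h^{-\zeta}+\frac1{F(T/h)}\Big]\Big).
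$$
The first term decreases with $h$ and the second increases. For large $T$, they have the same order at $h=(T\log T)^{1/(1+\zeta)}$ when $a=1$, and at $h=T^{2/(2+\zeta)}$ when $a=2$. Corollary 2.3 then gives the stated rates. ∎
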